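\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\wel}{\mathtt{wel}}
\newcommand{\reg}{\mathtt{reg}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\cval}{\mathtt{cval}}

\title{Cities on a Budget:\\ A Square-Root Law for Subsidies in Concave Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What can a city buy with a small budget when its residents decide for themselves where to live? For one population and independent neighbourhoods, Gairing, Vetta and Zhao showed that altering the utility curves by an area of $O(\epsilon^2\cdot\opt)$ secures welfare $\epsilon\cdot\opt$, where $\opt$ is the optimal welfare. We find the exact worst-case trade-off, with cost counted in money paid out, for all non-atomic games with finitely many options and continuous, non-negative, concave utilities. This class allows any number of groups, spillovers between neighbourhoods, and capacities rationed by prices. Payments may depend on the recipient's group and on the current state, and may reward unused capacity.

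For any budget $B\le\opt$, an explicit rule ensures that every equilibrium has welfare at least
\[
2\sqrt{B\cdot\opt}-B,
\]
up to an arbitrarily small error and not counting the payments themselves. The bound is tight for every $B$, and it is NP-hard to tell whether a given city can do better. Without concavity, we prove that the same rule, suitably aimed, is optimal in every city against play with no aggregate regret. We also give an exact topological formula for the welfare that a budget can guarantee in equilibrium.
\end{abstract}

\section{Introduction}\label{sec:intro}

How much welfare can a city secure with a given sum of money? Imagine a metropolis that would provide \$10 billion of welfare a year if its residents were ideally arranged. Because of overcrowding, flight and segregation, it provides almost none. The council can spend \$100 million a year. It cannot tell anyone where to live, and it cannot choose which equilibrium follows its intervention.

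Gairing, Vetta and Zhao~\cite{GVZ} discovered that such a council may do far better than break even. In a version of Schelling's bounded neighbourhood model~\cite{Sch71}, they proved that investments costing $0.81\epsilon^2\cdot\opt$ can force every equilibrium to have welfare at least $\epsilon\cdot\opt$. They offer this as a proof of concept, and ask whether it holds in more realistic models and what the exact constant is.

Two features of their model stand between the theorem and a real city. First, all residents are alike, and the appeal of a neighbourhood depends only on its own head count. Their proof relies on this, since it uses one improved neighbourhood as a fallback for everybody. Second, an investment is charged by the area between the old and new utility curves, while welfare is read off the new curves. A large return can then be recorded even though nobody moves. Indeed, if the new curves may have any continuous shape, any welfare at all can be recorded at almost no cost (Proposition~\ref{prop:area}).

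We remove both features. Residents may belong to many groups, and their utilities may depend on the state of the whole city. The cost of an intervention is the money it hands out. Welfare is measured by the original utilities, so every gain comes from a change in behaviour. The phenomenon survives, and it obeys an exact law: {\em if utilities are non-negative and concave, then a fraction $\beta$ of the optimal welfare, spent on subsidies, secures a fraction arbitrarily close to $2\sqrt{\beta}-\beta$ in every equilibrium, and in the worst case no more}. The council above can secure essentially \$1.9 billion a year, however many groups and neighbourhoods it has.

The policy is easy to describe. The planner announces a target state and offers the budget to whichever options are furthest, proportionally, below their targets.

Section~\ref{sec:model} sets out the model and states the results, and Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:case} works through an example of segregation. We prove the square-root law in Section~\ref{sec:upper} and its tightness in Section~\ref{sec:lower}. Section~\ref{sec:exact} determines the best use of a budget in each individual city, and Section~\ref{sec:conc} concludes.

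\section{A Game Theoretic Model of a City}\label{sec:model}

A {\em city} has $m\ge1$ {\em options}. A {\em state} $x\in\R^m$ gives the mass $x_j$ of infinitesimal agents taking each option $j$. The feasible states form a bounded set
\[
\F=\{x\in\R^m:\ Ax=b,\ x\ge0\}.
\]
Options that can never be used are deleted, so some state $z^0$ has all its coordinates positive. An agent taking option $j$ receives utility $f_j(x)$, where $f_j:\F\to\R$ is continuous. The city is {\em concave} if every $f_j$ is non-negative and concave. We do not assume monotonicity, symmetry or a potential function.

Here are three examples.
\begin{enumerate}
\item {\em Single-population cities}, the model of~\cite{GVZ}. Neighbourhood $i$ has capacity $u_i$, population $x_i$ and utility $f_i(x_i)$, and $\sum_ix_i=N$. Each neighbourhood contributes two options: living there, and leaving a home there vacant. The second has mass $u_i-x_i$ and utility $0$.
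\item {\em Cities with several groups.} There is an option for each pair of a group and a neighbourhood, as well as the vacancy options. The equations fix the group sizes and the capacities. A resident may care who lives in her own neighbourhood and in every other.
\item {\em Commuting cities.} An option specifies a group, a home, a workplace and a route. Homes, jobs and roads may have capacities, each with an option for its unused part.
\end{enumerate}

\subsection{Equilibria}

The {\em regret} of a state is the most that the agents could gain in total by rearranging themselves, with utilities held at their current values:
\[
\reg(x)=\max_{z\in\F}\ f(x)\cdot(z-x).
\]
A state is an {\em equilibrium} if its regret is zero. Without capacities, this says that every agent takes a best option for her group. In a single-population city it says that no resident prefers a neighbourhood with spare room, which is the Nash condition of~\cite{GVZ}. With several groups and capacities it says, by linear programming duality, that there are market-clearing rents at which every agent maximises utility minus rent. Equilibria are the fixed points of $x\mapsto\Pi(x+f(x))$, where $\Pi$ is the nearest-point projection onto $\F$. So they exist by Brouwer's theorem.

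Play in these games need not converge. We call a probability distribution $\mu$ on $\F$ a {\em coarse equilibrium} if
\[
\E_{x\sim\mu}\big[f(x)\cdot(z-x)\big]\le0\qquad\text{for all }z\in\F .
\]
This asks only that the population has no regret {\em in aggregate}, as in the average coarse correlated equilibria of Nadav and Roughgarden~\cite{NR10}. It covers every equilibrium, and the long-run statistics of any sequence of states with vanishing average regret.

\subsection{Social Welfare and the Price of Anarchy}

The {\em social welfare} of a state is $\wel(x)=f(x)\cdot x$, and that of a distribution is its expected welfare. Rents are transfers and do not enter. We write $\opt=\max_{x\in\F}\wel(x)$. The {\em price of anarchy} is $\opt$ divided by the welfare of the worst equilibrium. It is unbounded even for single-population cities with two neighbourhoods~\cite{GVZ}.

\subsection{A Paradox in Pricing Investments}

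In~\cite{GVZ} the planner replaces each $f_i$ by a function $g_i$ and pays $\sum_i\int|g_i-f_i|$. This measure suits the investments used there, which put a floor under the utility. Over all continuous investments, however, it degenerates.

\begin{proposition}\label{prop:area}
Take any single-population city, any $\delta>0$, and any $M$ greater than all values of the $f_i$. There are continuous functions $g_i\ge f_i$ with $\sum_i\int(g_i-f_i)<\delta$ such that, in every equilibrium for the $g_i$, every resident has utility $M$.
\end{proposition}

The proof is in the appendix. It follows that the lower bound in~\cite[Theorem~2]{GVZ} needs a restriction on the shape of the $g_i$. The trouble is that a tall thin spike has almost no area, yet benefits everyone who lives on it. We therefore charge the planner for what the agents actually receive.

A {\em scheme} is a continuous function $s:\F\to\R^m_{\ge0}$. In state $x$ it pays $s_j(x)$ to each agent taking option $j$. It is {\em within budget} $B$ if
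\[
s(x)\cdot x<B\qquad\text{for every }x\in\F .
\]
Thus the planner must be able to pay in every state, in or out of equilibrium, and cannot levy fines. The (coarse) equilibria of the scheme are those for the utilities $f+s$. {\em Welfare is always computed from $f$ alone.}

Let $\val(B)$ be the supremum, over schemes within budget $B$, of the welfare of the worst equilibrium. Define $\cval(B)$ in the same way using coarse equilibria. Then $\cval(B)\le\val(B)\le\opt$.

A payment to a vacancy option rewards an owner for leaving a home empty. Such payments cannot be dispensed with. Let $f_1(x_1)=1-x_1$ with $u_1=1$, and let $f_2=0$ with $u_2=N>1$, so that $\opt=\frac14$. If only residents are paid, an equilibrium with $x_1<1$ must pay at least $1-x_1$ to everyone in neighbourhood $2$. Its welfare is then below $B/(N-1)$, which vanishes as $N$ grows.

\subsection{Our Results}\label{sec:results}

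In Section~\ref{sec:how} we define a scheme called the {\em scarcity rule}. It depends only on the budget $B$, a target state $y$ called the {\em plan}, and a tolerance $\eta>0$. The main theorem is the following.

\begin{theorem}\label{thm:main}
Take a concave city, a plan $y\in\F$ and a budget $B>0$. The scarcity rule is within budget $B$, and each of its equilibria and coarse equilibria has welfare at least
\[
2\sqrt{B\cdot\wel(y)}-B-\eta\cdot\wel(y).
\]
In particular, $\val(B)\ge\cval(B)\ge2\sqrt{B\cdot\opt}-B$ whenever $0<B\le\opt$.
\end{theorem}

So any budget above $(1-\sqrt{1-\epsilon})^2\cdot\opt$ secures welfare $\epsilon\cdot\opt$, for $0<\epsilon<1$. For small $\epsilon$ this is about $\frac14\epsilon^2\cdot\opt$. A planner who cannot find an optimal state may use the best plan she knows.

The theorem also turns the price of anarchy into a rate of return. Suppose the worst equilibrium has welfare $w>0$ and the price of anarchy is $\rho$. Setting $B=w/\rho$ gives
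\begin{equation}\label{eq:return}
\cval(B)\ \ge\ 2w-B\ =\ w+(\rho-1)\cdot B .
\end{equation}
Each dollar of this budget raises the guaranteed welfare by at least $\rho-1$ dollars, and the money paid out still reaches the citizens.

No point of the curve can be improved. Nor can we efficiently recognise the cities in which a better return is available, unless P${}={}$NP.

\begin{theorem}\label{thm:tight}
\emph{(a)} There is a concave single-population city with two neighbourhoods in which $\val(B)=2\sqrt{B\cdot\opt}-B$ for all $0<B\le\opt$.

\emph{(b)} Fix a rational $\theta\in(0,1)$ and $0<\delta<(1-\theta)^2$. Suppose we are given a city with non-negative affine utilities and $\opt=1$, together with an optimal state. It is NP-hard to distinguish the case that $\val(B)=1$ for all $B>0$ from the case that $\val(\theta^2)\le2\theta-\theta^2+\delta$.
\end{theorem}

The next two results concern each individual city, and need no concavity. The first says that, against coarse equilibria, the planner never needs anything but the scarcity rule. Her only real decision is the plan.

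\begin{theorem}\label{thm:universal}
Take any city, any scheme $s$ within budget $B$, and any $\delta>0$. For some plan and tolerance, the worst coarse equilibrium of the scarcity rule with budget $B$ has welfare at least that of the worst coarse equilibrium of $s$, minus $\delta$.
\end{theorem}

For exact equilibria the answer is topological. Call the connected components of the set $\{x\in\F:\reg(x)<B\}$ the {\em $B$-basins}. Each has an integer fixed point index (see Section~\ref{sec:index}), and we call it {\em essential} if its index is non-zero.

\begin{theorem}\label{thm:index}
In any city and for any $B>0$,
\[
\val(B)=\min_{C\text{ an essential $B$-basin}}\ \ \sup_{x\in C}\ \wel(x).
\]
\end{theorem}

Along the way we obtain three further results. If externalities are local then the payments can be local too, at no loss (Theorem~\ref{thm:local}). This gives the tight welfare bound for approximate Nash equilibria of bimatrix games (Corollary~\ref{cor:bimatrix}). Finally, for utilities of bounded elasticity the square root becomes another power, again with the exact constant (Theorem~\ref{thm:elastic}).

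\section{Background and Related Literature}\label{sec:background}

The bounded neighbourhood model is due to Schelling~\cite{Sch71}, and its single-population form to Grauwin et al.~\cite{GBLJ09}. Jensen et al.~\cite{JMCLB18} found that a few altruists can have a very large effect in it. The closest work to ours is that of Gairing, Vetta and Zhao~\cite{GVZ}. We take from them the question, the quadratic scaling, the idea of bounding a concave utility below by its chords, and the instance in Theorem~\ref{thm:tight}(a). Their cost measure differs from ours, so the constants $0.81$ and $\frac14$ are not directly comparable. The appendix shows what our method gives under their measure.

The curve $2\sqrt\epsilon-\epsilon$ has appeared before. Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ15} proved that, for $\epsilon\ge\frac12$, every bimatrix game with payoffs in $[0,1]$ has an $\epsilon$-Nash equilibrium with this fraction of the optimal welfare, and that this is tight. For smaller $\epsilon$ their guarantee is $(1-\sqrt{1-\epsilon})^2$. Corollary~\ref{cor:bimatrix} closes that gap. The broader idea that second-order private losses can have first-order social effects goes back at least to Akerlof and Yellen~\cite{AY85}.

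Non-negative payments that depend on the outcome were studied by Monderer and Tennenholtz~\cite{MT04}. The link between the regret of a state and the cost of stabilising it (Lemma~\ref{lem:regret}) is standard; see also~\cite{AS14,ACFK11,Cai26}. Zhang et al.~\cite{ZFA23} steer no-regret learners to a chosen equilibrium with vanishing average payments. In our setting every equilibrium may be worthless, and the budget must hold in every state. The price of anarchy under limited subsidies has been bounded for congestion games by Ferguson, Brown and Marden~\cite{FBM21}, and for utility-sharing games by Bil\`o, Bove and Vinci~\cite{BBV23}. Both limit the subsidy relative to the cost or payoff being subsidised, and both use the resource structure of the game. Hardness results for subsidy design appear in~\cite{ACFK11,BPS24}, and Paccagnan and Gairing~\cite{PG24} match a taxation guarantee with a hardness bound in congestion games.

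Our proofs use several known ideas. Keeping a scaled copy of the optimum in place is the SCALE strategy of Stackelberg routing~\cite{Rou04}, where it is imposed by direct control. Theorem~\ref{thm:main} is a smoothness argument in the sense of Roughgarden~\cite{Rou15}. Theorem~\ref{thm:universal} starts from the duality between such arguments and coarse equilibria~\cite{NR10}. Theorem~\ref{thm:index} adapts O'Neill's method~\cite{ONe53} for moving and cancelling fixed points, which Govindan and Wilson~\cite{GW05} and Govindan, Laraki and Pahl~\cite{GLP23} brought to games. Those papers treat arbitrarily small perturbations, whereas ours are non-negative and have a fixed budget.

\section{Case Study: Reversing Segregation}\label{sec:case}

Segregation can persist even when everybody prefers integration~\cite{Zha04}. Take two groups of mass $1$ and two neighbourhoods of capacity $1$. A resident's utility depends on the share of her own group in her neighbourhood. It is the piecewise linear function through $(0,0)$, $(\frac12,1)$ and $(1,\frac1{10})$.

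In every state the two neighbourhoods have the same minority share $q\in[0,\frac12]$. Members of a local minority have utility $2q$, and the others have utility $0.1+1.8q$. Hence
\[
\wel=0.2+3.4q+0.4q^2\qquad\text{and}\qquad\reg=\tfrac15\,q(1-2q).
\]
The integrated state has welfare $\opt=2$. The two segregated states are strict equilibria of welfare $0.2$, so the price of anarchy is $10$. By~\eqref{eq:return}, $\cval(0.02)\ge0.38$.

Theorem~\ref{thm:index} gives the exact return in equilibrium. For $B\le\frac1{40}$ there are three basins. Each segregated state lies in a basin of index $1$, and the middle basin has index $-1$. So $\val(B)$ is the welfare at $q=\frac14(1-\sqrt{1-40B})$. This is about $0.68$ when $B=0.02$, and is $1.075$ when $B=\frac1{40}$. For any larger budget the basins merge, and $\val(B)$ jumps to $2$. The budget therefore has a tipping point, at $1.25\%$ of the optimal welfare.

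\section{Small Budgets Guarantee High Welfare}\label{sec:upper}

We now prove Theorem~\ref{thm:main}. The idea is to track the largest scaled copy of the plan that fits inside the current state. If the copy is large, concavity makes the options in the plan attractive. If it is small, some option in the plan has few takers, and the planner can afford to pay each of them generously. Either way, the agents would do well by following the plan, so in equilibrium they must already be doing well.

\subsection{How: Paying for Scarcity}\label{sec:how}

For states $x$ and $y$, define the {\em coverage} of $y$ by $x$ to be
\[
t_y(x)=\min_{j:\,y_j>0}\ \frac{x_j}{y_j}.
\]
It is the largest $t$ for which $x\ge t\cdot y$.

\begin{lemma}\label{lem:cover}
The coverage $t=t_y(x)$ is well defined and lies in $[0,1]$. Every non-negative concave function $h$ on $\F$ satisfies $h(x)\ge t\cdot h(y)$.
\end{lemma}
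\begin{proof}
If two states satisfy $x\ge y$ then they are equal, since otherwise $\F$ would contain the ray from $y$ through $x$. Applying this with $x=z^0$ shows that $y\ne0$, so $t$ is well defined. It also shows that $t\le1$, and that $x=y$ when $t=1$. If $t<1$ then $z=(x-ty)/(1-t)$ is non-negative and satisfies $Az=b$, so $z\in\F$. Thus $h(x)\ge t\cdot h(y)+(1-t)\cdot h(z)\ge t\cdot h(y)$.
\end{proof}

Fix a plan $y$, a budget $B$ and a tolerance $\eta>0$. In state $x$, write $t=t_y(x)$. Give each option with $y_j>0$ a weight $\omega_j$ proportional to $\max\{0,\ t+\eta-x_j/y_j\}$, normalised so that the weights sum to $1$. The {\em scarcity rule} pays
\[
s_j(x)=\frac{B}{t+\eta}\cdot\frac{\omega_j}{y_j}\quad\text{if }y_j>0,\qquad\qquad s_j(x)=0\quad\text{if }y_j=0.
\]

\begin{lemma}\label{lem:rule}
The scarcity rule is a scheme, and in every state $x$,
\[
s(x)\cdot x<B\qquad\text{and}\qquad s(x)\cdot y=\frac{B}{t_y(x)+\eta}.
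\]
\end{lemma}
\begin{proof}
Before normalisation the weights are continuous in $x$ and sum to at least $\eta$. So $s$ is continuous. Only options with $x_j/y_j<t+\eta$ have positive weight, and hence
\[
s(x)\cdot x=\frac{B}{t+\eta}\sum_j\omega_j\cdot\frac{x_j}{y_j}<B.
\]
The second claim holds because the weights sum to $1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $s$ be a scheme with $s(x)\cdot x\le B$ in every state. Suppose that $(f(x)+s(x))\cdot y\ge T$ for some $y\in\F$ and all $x\in\F$. Then every coarse equilibrium of $s$ has welfare at least $T-B$.
\end{lemma}
\begin{proof}
Taking expectations under the coarse equilibrium,
\[
\E[\wel(x)]+B\ \ge\ \E\big[(f(x)+s(x))\cdot x\big]\ \ge\ \E\big[(f(x)+s(x))\cdot y\big]\ \ge\ T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any state $x$ and let $t=t_y(x)$. Lemma~\ref{lem:cover} gives $f_j(x)\ge t\cdot f_j(y)$ for each $j$, so $f(x)\cdot y\ge t\cdot\wel(y)$. By Lemma~\ref{lem:rule} and the AM--GM inequality,
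\[
(f(x)+s(x))\cdot y\ \ge\ (t+\eta)\cdot\wel(y)+\frac{B}{t+\eta}-\eta\cdot\wel(y)\ \ge\ 2\sqrt{B\cdot\wel(y)}-\eta\cdot\wel(y).
\]
Lemma~\ref{lem:smooth} now gives the welfare bound. For the last statement, take an optimal $y$ and let $\eta\to0$.
\end{proof}

\subsection{Where: Dividing the Budget between Districts}\label{sec:where}

The scarcity rule compares options across the whole city. This is unnecessary when externalities are local.

A {\em district} is a set $D$ of options whose total mass is a positive constant on $\F$. Its local state $x_D$ lies in the simplex of non-negative vectors with that sum. A city is {\em locally concave} if there are districts $D_1,\dots,D_n$ such that
\[
f_j(x)=\sum_{i=1}^nf_{ij}(x_{D_i})\qquad\text{for every option }j,
\]
where each $f_{ij}$ is continuous, non-negative and concave on the simplex of $D_i$. Concave single-population cities have this form when each $f_i$ is non-negative and concave on $[0,u_i]$, as in~\cite{GVZ}. So do cities with several groups whose utilities are non-negative and concave in the composition of their own neighbourhood.

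The {\em contribution} of district $i$ to a plan $y$ is $w_i=\sum_jy_jf_{ij}(y_{D_i})$. The contributions sum to $\wel(y)$, and we divide the budget in proportion to them.

\begin{theorem}\label{thm:local}
In a locally concave city with $\wel(y)>0$, the guarantee of Theorem~\ref{thm:main} is achieved by a sum of $n$ schemes. The $i$th depends only on $x_{D_i}$, pays only options in $D_i$, and spends at most $B\cdot w_i/\wel(y)$.
\end{theorem}
\begin{proof}
Write $B=\theta^2\cdot\wel(y)$. In each district with $w_i>0$, run the scarcity rule on its simplex, with plan $y_{D_i}$ and budget $\theta^2w_i$. The sum $s$ of these schemes is within budget $B$. Let $t_i$ be the coverage of $y_{D_i}$ by $x_{D_i}$. Applying Lemmas~\ref{lem:cover} and~\ref{lem:rule} to each simplex gives
\[
(f(x)+s(x))\cdot y\ \ge\ \sum_{i=1}^nw_i\Big(t_i+\frac{\theta^2}{t_i+\eta}\Big)\ \ge\ (2\theta-\eta)\cdot\wel(y).
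\]
The result follows from Lemma~\ref{lem:smooth}.
\end{proof}

This has a consequence in which no payments appear. In a bimatrix game, welfare is the sum of the two payoffs, and an {\em $\epsilon$-Nash equilibrium} is a pair of mixed strategies from which neither player can gain more than $\epsilon$ by deviating.

\begin{corollary}\label{cor:bimatrix}
For every $\epsilon\in(0,1]$, every bimatrix game with payoffs in $[0,1]$ has an $\epsilon$-Nash equilibrium of welfare at least $(2\sqrt\epsilon-\epsilon)\cdot\opt$. This is tight for every $\epsilon$.
\end{corollary}
\begin{proof}
We may assume $\opt>0$. View the players as two groups of mass $1$, with their strategy sets as the districts. Utilities are linear in the opponent's strategy, so the city is locally concave. Let $y$ be optimal. The contribution of a player's district is her opponent's payoff at $y$, which is at most $1$.

Apply Theorem~\ref{thm:local} with $B=\epsilon\cdot\opt$, and take an equilibrium of the scheme. Each player receives at most $\epsilon$. She cannot gain by deviating when payments are included, and payments are non-negative. So she gains at most $\epsilon$ when they are excluded. Now let $\eta\to0$ and pass to a convergent subsequence of these profiles.

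For tightness, take one column and two rows, with payoffs $(0,1)$ and $(\sqrt\epsilon,0)$. An $\epsilon$-Nash equilibrium plays the first row with probability $p\le\sqrt\epsilon$. Its welfare is $p+(1-p)\sqrt\epsilon\le2\sqrt\epsilon-\epsilon$.
\end{proof}

\section{The Guarantee is Optimal}\label{sec:lower}

Our upper bounds on $\val(B)$ rest on one observation.

\begin{lemma}\label{lem:regret}
Every equilibrium $x$ of a scheme within budget $B$ has $\reg(x)<B$.
\end{lemma}
\begin{proof}
For each $z\in\F$ we have $f(x)\cdot(z-x)\le s(x)\cdot(x-z)\le s(x)\cdot x<B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
We use the instance of~\cite{GVZ} with $N=u_1=u_2=1$, $f_1=1-x_1$ and $f_2=0$. Here $\wel(x)=x_2(1-x_2)$, $\opt=\frac14$ and $\reg(x)=x_2^2$. By Lemma~\ref{lem:regret}, every equilibrium of every scheme within budget $B\le\frac14$ has $x_2<\sqrt B\le\frac12$. Its welfare is therefore less than $\sqrt B-B=2\sqrt{B\cdot\opt}-B$. Theorem~\ref{thm:main} gives the reverse inequality for $\val(B)$.
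\end{proof}

This argument uses the budget only at the equilibrium itself, and applies to the best equilibrium as well as the worst. So the curve would not improve if the planner could make unlimited promises out of equilibrium and then select the equilibrium.

For part (b) we use {\em Label Cover}. An instance is a bipartite graph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices satisfies $e=(u,v)$ if $\phi_e$ sends the label of $u$ to the label of $v$. For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish instances where some labelling satisfies all edges from those where none satisfies more than a fraction $\delta$ of them~\cite{ALMSS98,Raz98}.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
We build a city without capacities. Each $v\in V$ is a group of mass $1$. Its options are the labels, and they all have utility $0$. Each $u\in U$ is a group of mass $\deg(u)/|E|$, so these groups have total mass $1$. A member of $u$ may {\em cooperate}, {\em free-ride}, or choose a label. Let $c$, $p$ and $\ell$ be the total masses doing these three things, so $c+p+\ell=1$. Cooperating has utility $c$, free-riding has utility $c+\theta$, and label $\sigma$ has utility
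\[
\frac1{\deg(u)}\sum_{e=(u,v)}x_{v,\phi_e(\sigma)}\ \in\ [0,1].
\]
Let $H(x)\le\ell$ be the total utility of the agents in $U$ who choose labels. Then
\begin{equation}\label{eq:hard}
\wel(x)=c\,(c+p)+\theta p+H(x)\ \le\ c+\theta p+H(x)\ \le\ 1.
\end{equation}
So $\opt=1$, and any state with $c=1$ is optimal.

Suppose some labelling satisfies every edge, and let $B>0$. Pay each member of each $v\in V$ a constant $\kappa\in(0,B/|V|)$ for choosing the label of $v$. In equilibrium they all do so. Every agent in $U$ then has an option of utility $1$ and receives no payment. Hence the welfare is $1$.

Suppose instead that no labelling satisfies more than a fraction $\delta$ of the edges. Given a state $x$, independently draw one member of each group, and give her label, if she has one, to the corresponding vertex. The expected fraction of satisfied edges is $H(x)$, so $H(x)\le\delta$. Each cooperator would gain $\theta$ by free-riding, so $\reg(x)\ge\theta c$. By Lemma~\ref{lem:regret}, an equilibrium of a scheme within budget $\theta^2$ has $c<\theta$. By~\eqref{eq:hard}, its welfare is at most $c+\theta(1-c)+\delta\le2\theta-\theta^2+\delta$.
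\end{proof}

Concavity entered Theorem~\ref{thm:main} only through Lemma~\ref{lem:cover}, and other growth conditions give other exact laws. Say that a city has {\em elasticity at most $d$} if its utilities are non-negative and $f_j(x)\ge t_y(x)^d\cdot f_j(y)$ for all $x$, $y$ and $j$. Examples are $d$th powers of non-negative concave functions, and polynomials of degree at most $d$ with non-negative coefficients.

\begin{theorem}\label{thm:elastic}
Let $d>0$. In a city of elasticity at most $d$ with $\opt>0$, for every $\theta\in(0,1]$,
\[
\cval\big(d\,\theta^{d+1}\cdot\opt\big)\ \ge\ \big((d+1)\,\theta^d-d\,\theta^{d+1}\big)\cdot\opt .
\]
For each $d$ there is such a city in which both $\cval$ and $\val$ equal this bound for all $\theta$.
\end{theorem}
\begin{proof}
Use the scarcity rule with an optimal plan $y$ and $B=d\,\theta^{d+1}\cdot\opt$. With $t=t_y(x)$ and $\tau=t+\eta$,
\[
(f(x)+s(x))\cdot y\ \ge\ \big(t^d+d\,\theta^{d+1}/\tau\big)\cdot\opt .
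\]
The weighted AM--GM inequality gives $\tau^d+d\,\theta^{d+1}/\tau\ge(d+1)\,\theta^d$. Also $\tau^d-t^d\to0$ uniformly in $t\in[0,1]$ as $\eta\to0$. The bound follows from Lemma~\ref{lem:smooth}.

For tightness, change the instance of Theorem~\ref{thm:tight}(a) by setting $f_1=(1-x_1)^d=x_2^d$. The welfare $x_2^d(1-x_2)$ increases up to its maximum at $q=d/(d+1)$. So $\opt=q^d/(d+1)$ and $B=(\theta q)^{d+1}$. Since $\reg(x)=x_2^{d+1}$, Lemma~\ref{lem:regret} gives $x_2<\theta q$ in any equilibrium. The welfare is then below $(\theta q)^d(1-\theta q)=\theta^d(d+1-d\theta)\cdot\opt$.
\end{proof}

\section{The Best Use of a Budget in a Given City}\label{sec:exact}

In this section the utilities are arbitrary continuous functions.

\subsection{Coarse Equilibria: One Rule Suffices}

For a plan $y$, a multiplier $\lambda>0$ and $\eta\ge0$, put
\[
\Psi^\eta_{y,\lambda}(x)=\wel(x)+\lambda\Big(f(x)\cdot(y-x)+\frac{B}{t_y(x)+\eta}-B\Big),
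\]
where $B/0=+\infty$. The proof of Theorem~\ref{thm:universal} also establishes the formula
\begin{equation}\label{eq:cval}
\cval(B)=\sup_{y\in\F,\ \lambda>0}\ \ \inf_{x\in\F}\ \Psi^0_{y,\lambda}(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For any scheme $s$, write $g=f+s$ and let $G(s)$ be the welfare of its worst coarse equilibrium. Let $z^1,\dots,z^K$ be the vertices of $\F$. It is enough to test the coarse equilibrium condition at the vertices, so
\[
G(s)=\min_\mu\ \sup_{\alpha\in\R^K_{\ge0}}\ \E_{x\sim\mu}\Big[\wel(x)+\sum_{k=1}^K\alpha_k\,g(x)\cdot(z^k-x)\Big],
\]
where $\mu$ ranges over all distributions on $\F$. These form a convex set that is compact under weak convergence. The expectation is continuous and affine in each of $\mu$ and $\alpha$. By the minimax theorem~\cite{Sio58} we may exchange the minimum and the supremum. The inner minimum is then attained at a point mass. It is continuous in $\alpha$, so we may omit $\alpha=0$. Writing $\lambda=\sum_k\alpha_k$ and $y=\sum_k\alpha_kz^k/\lambda$, we obtain
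\begin{equation}\label{eq:dual}
G(s)=\sup_{y\in\F,\ \lambda>0}\ \ \min_{x\in\F}\ \big[\wel(x)+\lambda\,g(x)\cdot(y-x)\big].
\end{equation}

Now let $s$ be within budget $B$. If $t=t_y(x)>0$ then $y\le x/t$ and $t\le1$, so
\[
s(x)\cdot(y-x)\ \le\ \Big(\frac1t-1\Big)\,s(x)\cdot x\ \le\ \frac Bt-B.
\]
Thus the bracket in~\eqref{eq:dual} never exceeds $\Psi^0_{y,\lambda}(x)$, and $G(s)$ is at most the right side of~\eqref{eq:cval}.

Conversely, fix $y$ and $\lambda$, and let $s^\eta$ be the scarcity rule with plan $y$ and tolerance $\eta$. By Lemma~\ref{lem:rule} and~\eqref{eq:dual}, $G(s^\eta)\ge\min_x\Psi^\eta_{y,\lambda}(x)$. As $\eta$ decreases to $0$, the continuous functions $\Psi^\eta_{y,\lambda}$ increase pointwise to $\Psi^0_{y,\lambda}$. Take any $a<\inf_x\Psi^0_{y,\lambda}(x)$. The compact sets $\{x:\Psi^\eta_{y,\lambda}(x)\le a\}$ are nested and have empty intersection, so one of them is empty. For that $\eta$ we have $G(s^\eta)>a$. Hence scarcity rules come arbitrarily close to the right side of~\eqref{eq:cval}. This proves both~\eqref{eq:cval} and the theorem.
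\end{proof}

\subsection{Equilibria: An Exact Formula}\label{sec:index}

We recall the fixed point index; see~\cite{GD03}. Let $\Phi:\F\to\F$ be continuous, and let $C$ be open in $\F$ with no fixed point on its boundary in $\F$. The index of $\Phi$ on $C$ is an integer with the following properties.
\begin{itemize}
\item It is $0$ if $C$ contains no fixed point, and it is $1$ if $C=\F$.
\item It depends only on the behaviour of $\Phi$ near the fixed points in $C$, and is additive over disjoint open sets.
\item It is unchanged by homotopies that never have a fixed point on the boundary of $C$.
\item If the fixed points in $C$ lie in the relative interior of $\F$, it equals the Brouwer degree of $x-\Phi(x)$ around them.
\end{itemize}
We also use Hopf's extension theorem~\cite[Chapter~3]{GP74}: a continuous map of degree zero from the boundary of a $k$-dimensional ball to $\R^k\setminus\{0\}$ extends continuously to the ball without zeros.

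Fix $B>0$. Regret is continuous and $\F$ is convex, so each basin is open in $\F$, and its boundary points have regret exactly $B$. The {\em index of a basin} is the index of $x\mapsto\Pi(x+f(x))$ on it. The equilibria form a compact set, which meets only finitely many basins. The indices sum to $1$. So the number of essential basins is finite and positive.

\begin{lemma}\label{lem:necessary}
For any scheme $s$ within budget $B$, the index of $x\mapsto\Pi(x+f(x)+s(x))$ on a basin equals the index of that basin. In particular, $s$ has an equilibrium in every essential basin.
\end{lemma}
\begin{proof}
The schemes $\lambda s$ with $\lambda\in[0,1]$ are all within budget $B$. By Lemma~\ref{lem:regret}, none of them has an equilibrium on the boundary of a basin. Apply homotopy invariance.
\end{proof}

This is the only obstruction. Let $\F^\circ$ be the set of states with all coordinates positive. It is the relative interior of $\F$.

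\begin{lemma}\label{lem:sufficient}
Choose a state $x^C\in C\cap\F^\circ$ in each essential basin $C$. Some scheme within budget $B$ has exactly these states as its equilibria.
\end{lemma}
\begin{proof}
We may assume that $\F$ is not a single point. Let $\pi$ be the orthogonal projection onto $\ker A$. A state $x\in\F^\circ$ is an equilibrium of a scheme $s$ exactly when $\pi(f(x)+s(x))=0$. We first push all equilibria into $\F^\circ$, then rearrange the zeros of this vector field, and finally show that the rearranged field can be afforded.

\medskip\noindent{\em Step 1: clearing the boundary.}
Let $Q=\max_{x,z\in\F}|f(x)\cdot(z-x)|$. Choose $M$ with $M\cdot\min_jz^0_j>Q+B$, and then $\kappa>0$ with $mM\kappa<B$. Set
\[
s^0_j(x)=M\cdot\max\{0,\ 1-x_j/\kappa\}.
\]
This scheme spends at most $mM\kappa<B$. If $x_j=0$ for some $j$, then
\[
(f(x)+s^0(x))\cdot(z^0-x)\ \ge\ -Q+Mz^0_j-B\ >\ 0,
\]
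so $x$ is not an equilibrium. Hence the equilibria of $s^0$ form a compact set $Z\subset\F^\circ$, which is the zero set of $v^0=\pi(f+s^0)$. By Lemma~\ref{lem:regret}, finitely many basins cover $Z$. By Lemma~\ref{lem:necessary}, they include all the essential ones.

\medskip\noindent{\em Step 2: moving the zeros.}
Let $C$ be a basin that meets $Z$, and let $\Omega=C\cap\F^\circ$. This set is open in the affine hull of $\F$. It is connected, because any two of its points are joined by a path in $C$, and this path can be pushed slightly towards $z^0$. The set $Z\cap C$ is a compact subset of $\Omega$. Near it we have $x-\Pi(x+f(x)+s^0(x))=-v^0(x)$. So, by Lemma~\ref{lem:necessary}, the degree of $-v^0$ on $\Omega$ is the index of $C$.

By smoothing and Sard's theorem, we can alter the field on a compact subset of $\Omega$ so that it has finitely many zeros in $\Omega$. This does not change the degree. Since $\Omega$ is open and connected, it contains a smoothly embedded closed ball whose interior contains these zeros, and also $x^C$ if $C$ is essential.

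If $C$ is not essential, Hopf's theorem lets us redefine the field inside the ball so that it has no zeros. If $C$ is essential, identify the ball with a unit ball centred at $x^C$. For each unit vector $e$ and each $r\in[0,1]$, redefine the field at $re$ to be $r$ times its value at $e$. Its only zero in $\Omega$ is then $x^C$.

Doing this in each basin that meets $Z$ gives a continuous field $v:\F\to\ker A$ whose zeros are exactly the states $x^C$. It agrees with $v^0$ outside a compact set $K\subset\F^\circ$, and every state in $K$ has regret less than $B$.

\medskip\noindent{\em Step 3: paying for the field.}
Fix $w\in K$ and $\gamma>0$. By linear programming duality there is a vector $p$ with
\[
A^{\top}p\ \ge\ f(w)+\gamma\mathbf 1\qquad\text{and}\qquad p\cdot b=\max_{z\in\F}\ (f(w)+\gamma\mathbf 1)\cdot z .
\]
Put $\sigma_w=A^{\top}p-f(w)$. All its coordinates are positive, and $\pi(f(w)+\sigma_w)=0$. For small enough $\gamma$,
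\[
\sigma_w\cdot w\ =\ p\cdot b-f(w)\cdot w\ \le\ \reg(w)+\gamma\max_{z\in\F}\|z\|_1\ <\ B.
\]
For a number $\lambda_w>0$, define
\[
s^w(x)=\sigma_w+\lambda_w\,v(x)-\pi(f(x)+\sigma_w).
\]
Then $\pi(f+s^w)=\lambda_wv$ everywhere, and $s^w(w)=\sigma_w+\lambda_wv(w)$. Fix $\lambda_w$ so small that $s^w(w)$ has positive coordinates and $s^w(w)\cdot w<B$. By continuity, $s^w(x)\ge0$ and $s^w(x)\cdot x<B$ for all $x$ in an open neighbourhood $O_w\subset\F^\circ$ of $w$.

Finitely many of the $O_w$ cover $K$. Together with $\F\setminus K$ they cover $\F$. Take a partition of unity subordinate to this cover, with $\chi_0$ supported in $\F\setminus K$ and $\chi_w$ supported in $O_w$. Let
\[
s=\chi_0\,s^0+\sum_w\chi_w\,s^w .
\]
In each state this is a convex combination of non-negative vectors that cost less than $B$. So $s$ is a scheme within budget $B$. Outside $\F^\circ$ it equals $s^0$, and has no equilibria there. Finally, $\pi(f+s)=(\chi_0+\sum_w\chi_w\lambda_w)\cdot v$ is everywhere a positive multiple of $v$. Hence the equilibria of $s$ are exactly the states $x^C$.
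\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Lemma~\ref{lem:necessary} shows that $\val(B)$ is at most the stated value. For the converse, note that $C\cap\F^\circ$ is dense in $C$. So in Lemma~\ref{lem:sufficient} we may take each $\wel(x^C)$ arbitrarily close to $\sup_{x\in C}\wel(x)$.
\end{proof}

The scheme of Lemma~\ref{lem:sufficient} controls equilibria only. Unlike the scarcity rule, it promises nothing about play that fails to converge.

\section{Conclusion}\label{sec:conc}

The large returns found by Gairing, Vetta and Zhao~\cite{GVZ} do not depend on having one population or independent neighbourhoods, nor on how investments are priced. They can be obtained with cash in every concave city, and the exact worst-case return is $2\sqrt{B\cdot\opt}-B$. Two questions remain. Our payments may distinguish between groups, which is sometimes impractical or unlawful. What can be guaranteed when they may depend only on location? Our planner also needs to know a good plan. How cheaply can she learn one while the scheme is running?

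\section*{Appendix}

This appendix concerns the area measure of cost. We first prove that it degenerates when welfare is read off the new curves.

\begin{proof}[Proof of Proposition~\ref{prop:area}]
Divide each $[0,u_i]$ into finitely many closed intervals, called {\em steps}. Give each step a height that is above $f_i$ on that step and below $M$. By uniform continuity, we can make the total area between the steps and the curves less than $\delta/2$. We can also make all heights distinct, across all neighbourhoods.

Process the steps in increasing order of height, maintaining finite sets $E_i$ that start as $\{u_i\}$. To process a step of neighbourhood $i$, delete from it short open intervals around its two endpoints and around each point of the finite set
\[
\Big\{N-\sum_{l\ne i}e_l\ :\ e_l\in E_l\Big\}.
\]
What remains is a finite union of disjoint closed intervals, called {\em valleys}. Add their endpoints to $E_i$. Choose the deleted intervals so short that raising all of them to height $M$ adds area less than $\delta/2$.

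For small $\kappa>0$, the $\kappa$-neighbourhoods of the valleys of each $i$ are disjoint and lie in the interiors of their steps. Let $g_i$ equal the step height on each valley and equal $M$ at distance at least $\kappa$ from all valleys, with linear ramps in between. Then $g_i$ is continuous, $f_i\le g_i\le M$ and $g_i(0)=g_i(u_i)=M$. The total area is less than $\delta$.

We claim that these functions work for all small $\kappa$. Suppose not. Then, along a sequence $\kappa\to0$, there are equilibria $x^\kappa$ in which the lowest utility of a resident is $\lambda^\kappa<M$. Full neighbourhoods have utility $M$, so some neighbourhood is not full. Each neighbourhood that is not full has utility at most $\lambda^\kappa$. It is therefore not empty, and so has utility exactly $\lambda^\kappa$. Thus its population lies within $\kappa$ of a valley of height at most $\lambda^\kappa$.

Pass to a subsequence on which these neighbourhoods and their valleys are fixed and $x^\kappa\to x$. Let $i$ be the neighbourhood with the highest of these valleys, so that $x_i$ lies in that valley. Every other neighbourhood $l$ that is not full has a valley strictly lower than $\lambda^\kappa$. So $x^\kappa_l$ lies on a ramp, and $x_l$ is an endpoint of that valley. Hence, for every $l\ne i$, full or not, $x_l$ was in $E_l$ when the valley of $i$ was created. But then $x_i=N-\sum_{l\ne i}x_l$ was deleted from its step, a contradiction.
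\end{proof}

If instead welfare is read off the original curves, spikes earn nothing directly. Our method shows that a quadratic area still suffices, provided that curves may also be lowered.

\begin{proposition}\label{prop:true}
Take a single-population city in which each $f_i$ is continuous, non-negative and concave on $[0,u_i]$, and let $\epsilon\in(0,1]$. There are continuous real-valued functions $g_i$ with $\sum_i\int|g_i-f_i|\le\epsilon^2\cdot\opt$ such that every equilibrium $x$ for the $g_i$ has $\sum_ix_if_i(x_i)\ge(\epsilon-\frac14\epsilon^2)\cdot\opt$.
\end{proposition}
\begin{proof}
Let $y$ be optimal and put $w_i=y_if_i(y_i)$. For each of the two options $j$ of neighbourhood $i$, set
\[
s_j(x)=\frac{w_i}{y_j}\cdot\max\Big\{0,\ \epsilon-\frac{x_j}{y_j}\Big\}\quad\text{if }y_j>0,\qquad\qquad s_j(x)=0\quad\text{if }y_j=0.
\]
Let $t_i$ be the coverage of the plan within neighbourhood $i$. At most one of its two options is below its planned mass. So the neighbourhood contributes at least $w_it_i+w_i\max\{0,\epsilon-t_i\}\ge\epsilon w_i$ to $(f(x)+s(x))\cdot y$, and it spends $w_it_i\max\{0,\epsilon-t_i\}\le\frac14\epsilon^2w_i$. By Lemma~\ref{lem:smooth}, every equilibrium of $s$ has welfare at least $(\epsilon-\frac14\epsilon^2)\cdot\opt$.

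Now let $g_i$ be $f_i$ plus the payment to residents of $i$, minus the payment for vacancies in $i$. This is a function of $x_i$ alone, and it may be negative near full capacity. Any change in the population of $i$ changes its vacancies by the opposite amount, so the $g_i$ have the same equilibria as $s$. Each of the two payments has area at most $\frac12\epsilon^2w_i$. The total area is therefore at most $\epsilon^2\cdot\opt$.
\end{proof}

\end{document}
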